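\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\dist}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Berry--Esseen theorem for penalized spline quantile estimators with any number of knots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The penalized spline estimator of a conditional $\tau$-quantile is known to be asymptotically normal when the number of knots and the smoothing parameter are suitably restricted. We bound the error of the normal approximation in finite samples, with constants free of the number of knots, the smoothing parameter, the quantile level and the evaluation point. Let $h$ be the effective bandwidth and $N=nh\min(\tau,1-\tau)$. If $N\ge C\log n$, the conditional density is Lipschitz and the bias is at most of the order of the standard deviation, then the Kolmogorov distance to the normal law is $O(N^{-1/2})$. A matching lower bound is proved.
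\end{abstract}

\section{Introduction}

Quantile regression, introduced by Koenker and Bassett (1978), describes the effect of a predictor $X$ on a response $Y$ through the conditional $\tau$-quantile $\eta_\tau(x)$. When no parametric form is available, $\eta_\tau$ can be estimated by the penalized splines of Eilers and Marx (1996). One takes a $B$-spline basis with $K$ knot intervals and adds to the check loss a difference penalty with smoothing parameter $\lambda$. In practice $K$ is large, $\lambda$ does the smoothing, and confidence intervals rest on a normal approximation. Only the observations near $x$ matter for the estimate at $x$, so the accuracy of this approximation is a concern even in large samples.

For mean regression, the theory of penalized splines covers both few and many knots; see Claeskens et al.\ (2009), Wang et al.\ (2011) and Xiao (2019). For quantile regression, Yoshida (2012) gave a pointwise normal limit for splines of degree $p$ with a penalty of order $m\le p+1$. His theorem concerns a fixed $\tau$, an interior point, $K=O(n^{1/(2p+3)})$ and a light penalty. Yoshida (2019) gave a normal limit at intermediate quantile levels of heavy-tailed responses, for a derivative penalty and $K=O(n^\alpha)$ with $\alpha<1$. Neither result has an error bound. Huang and Su (2021) and Kalogridis and Van Aelst (2020) obtained $L_2$ rates of convergence under light and heavy penalties.

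Without a penalty, distribution theory was developed by Chao et al.\ (2017), Belloni et al.\ (2019), Cattaneo et al.\ (2024) and, for time series, Luo and Zhou (2026). These works use Bahadur representations. For splines, Cattaneo et al.\ require $K^2/n\to0$ and obtain a remainder of order $(K/n)^{3/4}$, both up to logarithms. This remainder is $(K/n)^{1/4}$ times the standard deviation, so treating it as an error term gives no better accuracy than $(K/n)^{1/4}$. Sharper results exist for linear models. Hall and Welsh (1989) studied the Berry--Esseen rate in $L_1$ regression, and Portnoy (2012) obtained the error $n^{-1/2}(\log n)^{3/2}$ for regression quantiles of fixed dimension. He et al.\ (2023) proved Berry--Esseen bounds in growing dimension for a smoothed loss. We know of no Berry--Esseen bound for the penalized spline quantile estimator.

We prove such a bound and show that its order is exact. The parameters $K$ and $\lambda$ determine a bandwidth $h$, and the error is of order $N^{-1/2}$, where $N=nh\min(\tau,1-\tau)$. Apart from control of the bias, the only growth condition is $N\ge C\log n$. The number of knots may exceed $n$, the penalty may be light, heavy or absent, $x$ may lie on the boundary, and $\tau$ may tend to $0$ or $1$. In the setting of Yoshida (2012) with a Lipschitz density, the error is $O(n^{-(p+1)/(2p+3)})$.

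The proof shows that deleting one or two observations moves the fitted curve by $O(1/N)$, with exponential tails conditionally on the reduced fit, and then applies Stein's method. Several ingredients are borrowed. Our sum of leave-one-out scores is a discrete analogue of a Kabanov--Skorohod integral. Last et al.\ (2022) treated such integrals by repeated integration by parts, and Last and Molchanov (2022) combined them with a spatial Markov property to study hull estimators. Louart (2026) used leave-one-out stability in a normal approximation for regularized $M$-estimators. The invariance of regression quantiles under changes that preserve the residual signs goes back to Koenker and Bassett (1978). We obtain kernel decay by the conjugation method of Combes and Thomas (1973), and we close the Stein argument with a self-bounding inequality as in Bolthausen (1984) and Rinott and Rotar (1996).

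Section 2 defines the estimator. Section 3 states the upper bounds and their consequences, and Section 4 states the lower bound. Section 5 lists what remains open. The proofs are in the Appendix.

\section{Penalized spline quantile estimator}

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where $n\ge2$ and $X$ has distribution $Q$ on $[0,1]$. Write $F(y|x)$ for the conditional distribution function of $Y$, so that $F(\eta_\tau(x)|x)=\tau$. Put $\psi_\tau(t)=\tau-\one\{t<0\}$ and $\rho_\tau(t)=t\psi_\tau(t)$.

Fix integers $p,m\ge1$. For $K\ge1$ let $B_j$ be the $B$-spline of degree $p$ with knots $(j-1)/K,\dots,(j+p)/K$, and let $B(x)=(B_{-p+1}(x),\dots,B_K(x))^T$. For a vector $v$, let $D_jv$ be the vector of its differences of order $j$. We set $\|D_jv\|=0$ if $v$ has at most $j$ entries. For $\lambda\ge0$ the estimator is $\hat\eta_\tau(x)=B(x)^T\hat b$, where $\hat b$ minimizes
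\begin{equation}\label{crit}
\sum_{i=1}^n\rho_\tau(Y_i-B(X_i)^Tb)+\frac\lambda2\|D_mb\|^2 .
\end{equation}
A minimizer exists, because the criterion is constant along a linear subspace and coercive on its orthogonal complement. It need not be unique, and our results hold for every measurable choice.

The population counterpart is $\bar\eta_\tau(x)=B(x)^T\bar b$, where $\bar b$ minimizes
\begin{equation}\label{pop}
nE[\rho_\tau(Y-B(X)^Tb)-\rho_\tau(Y)]+\frac\lambda2\|D_mb\|^2 .
\end{equation}

\section{Asymptotic theory}

Let $\tau_*=\min(\tau,1-\tau)$ and $A\ge1$. Let $\omega$ be a continuous, increasing, concave function on $[0,\infty)$ with $\omega(0)=0$ and $\omega(t)\ge t$. The main example is $\omega(t)=Lt$. Given a scale $\gamma>0$ for the response, define
\begin{equation}\label{band}
\ell=\min\Big\{K,\ \max\Big\{1,\Big\lfloor\Big(\frac{\lambda\gamma K}{n\tau_*}\Big)^{1/(2m)}\Big\rfloor\Big\}\Big\},\qquad h=\frac\ell K,\qquad N=nh\tau_* .
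\end{equation}
Thus $h=1/K$ under a light penalty, while a heavy penalty smooths over about $\ell$ knot intervals.

\medskip
\noindent{\bf Assumptions}
\begin{enumerate}
\item $Q$ has a density $q$ with $A^{-1}\le q\le A$, and $\eta_\tau$ is bounded.
\item For every $x$, the law of $Y$ given $X=x$ has a density $f(\cdot|x)$ on $[\eta_\tau(x)-3\gamma,\eta_\tau(x)+3\gamma]$, and there $A^{-1}\le\gamma f(y|x)/\tau_*\le A$.
\item On the same interval, $|f(y|x)-f(y'|x)|\le(\tau_*/\gamma)\,\omega(|y-y'|/\gamma)$.
\item $N\ge C_0\log n$, where $C_0$ is a sufficiently large constant depending only on $(p,m,A,\omega)$.
\end{enumerate}
No moment of $Y$ is required. The quantities $K,\lambda,\tau,\gamma$ and the law of $(X,Y)$ may all depend on $n$.

Define
\[
G=\int BB^TdQ,\qquad G(\tau)=\int B(z)B(z)^Tf(\eta_\tau(z)|z)\,dQ(z),\qquad H=G(\tau)+\frac\lambda nD_m^TD_m ,
\]
and let $S$ be the linear smoother
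\[
Sg(x)=B(x)^TH^{-1}\int B(z)g(z)f(\eta_\tau(z)|z)\,dQ(z).
\]
The asymptotic bias and variance are
\[
b_\tau(x)=S\eta_\tau(x)-\eta_\tau(x),\qquad \sigma_\tau^2(x)=\frac{\tau(1-\tau)}nB(x)^TH^{-1}GH^{-1}B(x),
\]
and we put $\beta=\|b_\tau\|_\infty/\gamma$. Let $\bar H$ be $H$ with $\bar\eta_\tau$ in place of $\eta_\tau$, and let
\[
\bar\sigma^2_\tau(x)=n^{-1}\mathrm{Var}\{B(x)^T\bar H^{-1}B(X)\psi_\tau(Y-\bar\eta_\tau(X))\}.
\]
Finally, write $\dist(T)=\sup_t|P(T\le t)-\Phi(t)|$, where $\Phi$ is the standard normal distribution function.

We first centre the estimator at $\bar\eta_\tau$. The bias may then be much larger than the standard deviation.

\begin{proposition}\label{prop}
There are $c_0,C>0$, depending only on $(p,m,A)$, with the following property. If the Assumptions hold and $\omega(\beta)\le c_0$, then $\bar b$ exists and is unique, and
\[
\sup_{x\in[0,1]}\dist\Big(\frac{\hat\eta_\tau(x)-\bar\eta_\tau(x)}{\bar\sigma_\tau(x)}\Big)\le C\,\omega(N^{-1/2}).
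\]
\end{proposition}

Passing to the explicit bias and variance gives our main result.

\begin{theorem}\label{main}
There is $C>0$, depending only on $(p,m,A)$, such that under the Assumptions $C^{-1}\le N^{1/2}\sigma_\tau(x)/\gamma\le C$ for all $x\in[0,1]$, and
\[
\sup_{x\in[0,1]}\dist\Big(\frac{\hat\eta_\tau(x)-\eta_\tau(x)-b_\tau(x)}{\sigma_\tau(x)}\Big)\le C\{\omega(N^{-1/2})+N^{1/2}\beta\,\omega(\beta)\}.
\]
In particular, if $\omega(t)=Lt$, the bound is $CL(N^{-1/2}+N^{1/2}\beta^2)$.
\end{theorem}

\begin{remark}\label{rbias}
Let $1\le r\le\min(m,p+1)$. A polynomial of degree less than $r$ is a spline whose coefficients are annihilated by $D_m$, so $S$ reproduces it. Taylor's formula and Lemma \ref{kernel} below give $\|b_\tau\|_\infty\le Ch^r\|\eta_\tau^{(r)}\|_\infty$.

Consider a fixed distribution and level with $\eta_\tau^{(r)}$ bounded. Proposition \ref{prop} then gives asymptotic normality whenever $h\to0$ and $nh/\log n\to\infty$. For a Lipschitz density, the error in Theorem \ref{main} is $O((nh)^{-1/2})$ if also $h=O(n^{-1/(2r+1)})$. For example, take $(p,m)=(3,2)$, $r=2$, any $K\ge n^{1/5}$, and $\lambda$ such that $h\asymp n^{-1/5}$. The error is $O(n^{-2/5})$, uniformly in $K$.
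\end{remark}

\begin{remark}
The setting of Yoshida (2012) has $\tau$ fixed, $\eta_\tau\in C^{p+1}$, $m\le p+1$ and $\lambda=O(n^{(p+m+1)/(2p+3)})$. Take $K\asymp n^{1/(2p+3)}$, so that $h\asymp1/K$. He uses a spline $\eta^*=B^Tb^*$ with $\eta^*-\eta_\tau=b^a+o(K^{-p-1})$ uniformly. Here $b^a$ is a constant multiple of $K^{-p-1}\eta_\tau^{(p+1)}$ times a periodized Bernoulli polynomial. With his shrinkage bias $b^\lambda=-(\lambda/n)B^TH^{-1}D_m^TD_mb^*$ we have exactly
\[
b_\tau=(\eta^*-\eta_\tau)+b^\lambda+S(\eta_\tau-\eta^*).
\]
Since $\|D_mb^*\|_\infty=O(K^{-m})$, Lemma \ref{kernel} shows that all three terms are $O(K^{-p-1})$. The error in Theorem \ref{main} is therefore $O(\omega(n^{-(p+1)/(2p+3)}))$.

A $B$-spline supported in $[0,1]$ is orthogonal to every function of period $1/K$ and mean zero. Hence, if $q(x)f(\eta_\tau(x)|x)$ is continuous, the last term is $o(K^{-p-1})$ at each interior point. This recovers his theorem whenever the limit defining its variance exists. Our Assumptions 1--3 spell out positivity and continuity conditions on the densities that are left implicit there.
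\end{remark}

\begin{remark}
The scale $\gamma$ accommodates tail quantiles. Let $Y=g_1(X)+g_2(X)e$, where $e$ is independent of $X$ and has density proportional to $|t|^{-1-\alpha}$ on a left half-line. Suppose that $g_1,g_2\in C^r[0,1]$, with $r$ as in Remark \ref{rbias}, and $g_2>0$. As $\tau\to0$, Assumptions 2 and 3 hold with $\gamma$ a small multiple of $\tau^{-1/\alpha}$, $\omega(t)=Lt$, and fixed $A$ and $L$. Moreover $\beta=O(h^r)$. The error is thus $O((nh\tau)^{-1/2})$ if $nh\tau\ge C_0\log n$ and $n\tau h^{2r+1}=O(1)$.
\end{remark}

\begin{remark}
Theorem \ref{main} yields a confidence interval that needs no density estimate, by the construction of Kuchibhotla et al.\ (2024). Let $\omega(t)=Lt$ and $\pi=P(\hat\eta_\tau(x)>\eta_\tau(x))$. Then $\pi-1/2=O(N^{-1/2}+N^{1/2}\beta)$. Compute the estimator on a fixed number $k$ of independent samples of size $n$. The interval spanned by the $k$ estimates misses $\eta_\tau(x)$ with probability at most
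\[
\pi^k+(1-\pi)^k=2^{1-k}+O(N^{-1}+N\beta^2).
\]
\end{remark}

\section{Sharpness of the rate}

The order $N^{-1/2}$ cannot be improved for any choice of the tuning parameters, the level or the point, even when there is no bias.

\begin{theorem}\label{lower}
Let $\gamma=1$. There are $L,C_0\ge1$, depending only on $(p,m)$, with the following property. For all $n,K,\lambda,\tau$ with $N\ge C_0\log n$ and every $x\in[0,1]$, there is a law of $(X,Y)$ with $\eta_\tau\equiv0$ that satisfies the Assumptions with $A=12$ and $\omega(t)=Lt$, and for which
\[
\dist\big(\hat\eta_\tau(x)/\sigma_\tau(x)\big)\ge N^{-1/2}.
\]
\end{theorem}

Together with Theorem \ref{main}, this shows that the largest error over the laws with these $A$ and $\omega$ and with $\beta\le N^{-1/2}$ is of exact order $N^{-1/2}$.

\section{Discussion}

Although the check loss is not smooth, the penalized spline quantile estimator is as close to normal as an average of $N$ bounded independent variables. The regression spline and smoothing spline regimes need no separate treatment, since $K$ and $\lambda$ enter the bound only through $h$ and the bias.

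Some questions remain. We do not know whether Assumption 4 can be weakened to $N\to\infty$; the logarithm is used to keep the fit close to $\bar\eta_\tau$ on the whole interval. Our bounds are for deterministic $K$ and $\lambda$ and are not conditional on the design. If $\sigma_\tau(x)$ is replaced by a ratio-consistent estimator, the normal limit persists, but its accuracy will also depend on that estimator.

\section*{Appendix}

Replacing $(Y,\tau)$ by $(-Y,1-\tau)$ if necessary, and then $(Y,\lambda)$ by $(Y/\gamma,\lambda\gamma)$, we may assume that $\tau\le1/2$ and $\gamma=1$. We drop the subscript $\tau$ and put
\[
\nu=N^{-1/2},\qquad\lambda'=\lambda/(n\tau).
\]
Constants $c,C,c_1,\dots$ and those implied by $O(\cdot)$ depend only on $(p,m,A)$. Only $C_0$ may also depend on $\omega$. We may assume $1\le N\le n$, so that $1/h\le n$. By \eqref{band},
\begin{equation}\label{ell}
\ell^{2m}\le\lambda'K\ \text{ if }\ell\ge2,\qquad\lambda'K\le(2\ell)^{2m}\ \text{ if }\ell<K.
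\end{equation}
A \emph{window} is a union of $\ell$ consecutive closed knot intervals in $[0,1]$; it has length $h$. When $1/\kappa\ge2$ is an integer, $\mathcal J_\kappa$ denotes the partition of $[0,1]$ into $\lceil1/(\kappa h)\rceil$ equal intervals. Their length lies between $\kappa h/2$ and $\kappa h$.

We use two standard facts about a spline $g=B^Tb$ (de Boor, 2001). First, the $p+1$ $B$-splines active on a knot interval form, after rescaling, a fixed basis of the polynomials of degree at most $p$. Hence $\|b\|^2\le CK\int_0^1g^2$, and the coefficients active on a window $\mathcal U$ are bounded by $C\sup_{\mathcal U}|g|$. Second, $g'$ is the spline of degree $p-1$ with coefficients $KD_1b$. Hence $\int_0^1(g')^2\le K\|D_1b\|^2$, and the same holds on a window with only the active coefficients.

\begin{lemma}\label{interp}
(a) For every vector $v$ with at least $\ell$ entries and $0\le j\le m$,
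\[
\ell^{2j}\|D_jv\|^2+\ell\|v\|_\infty^2\le C(\|v\|^2+\lambda'K\|D_mv\|^2).
\]
(b) There is a constant $\kappa_0$ with the following property. Let $g=B^Tb$, let $\mathcal U$ be a window and let $t=\sup_{\mathcal U}|g|$. If $\lambda\|D_mb\|^2\le4Nt^2$, then there is $J\in\mathcal J_{\kappa_0}$ with $J\subset\mathcal U$ such that $g\ge t/2$ on $J$ or $g\le-t/2$ on $J$.
\end{lemma}

\begin{proof}
(a) For $\ell\le2m$ the left side is at most $C\|v\|^2$. For $\ell>2m$, cover the indices by runs of length $\ell$, so that each index is in at most four runs and any $m+1$ consecutive indices lie in one run. It suffices to treat one run, indexed by $1,\dots,\ell$.

Write $v=v^0+e$, where $v^0_i=P(i/\ell)$ and $P$ is the polynomial of degree less than $m$ that matches the first $m$ entries. For $j<m$ the first entry of $D_je$ vanishes. Summation gives $\|D_je\|\le\ell\|D_{j+1}e\|$ and $\|e\|_\infty\le\ell^{1/2}\|D_1e\|$. Thus, for $j\le m$,
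\[
\ell^j\|D_je\|+\ell^{1/2}\|e\|_\infty\le2\ell^m\|D_mv\|.
\]
The quadratic forms $\ell^{-1}\sum_iP(i/\ell)^2$ are positive definite and converge to $\int_0^1P^2$, so they are uniformly positive definite. By equivalence of norms on polynomials,
\[
\ell^j\|D_jv^0\|+\ell^{1/2}\|v^0\|_\infty\le C\|v^0\|\le C(\|v\|+\|e\|).
\]
Now use \eqref{ell}.

(b) Apply (a) with $j=1$ to the $\ell+p$ coefficients active on $\mathcal U$. This gives
\[
\int_{\mathcal U}(g')^2\le Ch^{-1}(t^2+\lambda N^{-1}\|D_mb\|^2)\le Ct^2/h .
\]
So $|g(z)-g(z')|\le Ct(|z-z'|/h)^{1/2}$ on $\mathcal U$. Therefore $g$ stays within $t/2$ of its extreme value on a subinterval of $\mathcal U$ of length $ch$. Take $\kappa_0\le c/2$.
\end{proof}

\begin{lemma}\label{kernel}
Let $A^{-2}\le a(z)\le A^2$, $H_a=\int_0^1BB^Ta\,dz+\lambda'D_m^TD_m$ and $k_a(x,z)=B(x)^TH_a^{-1}B(z)$. Then
\begin{gather}
|(H_a^{-1}B(x))_j|\le Ch^{-1}e^{-c|x-j/K|/h},\qquad|k_a(x,z)|\le Ch^{-1}e^{-c|x-z|/h},\label{decay}\\
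|k_a(x,z)-k_a(x',z)|\le Ch^{-1}(|x-x'|/h)^{1/4}e^{-c|x-z|/h}\quad\text{if }|x-x'|\le h.\label{holder}
\end{gather}
Moreover $\int k_a(x,z)a(z)\,dz=1$ and $c/h\le\int k_a(x,z)^2dz\le C/h$.
\end{lemma}

\begin{proof}
Put $\|v\|_a^2=v^TH_av$. By Lemma \ref{interp}(a),
\begin{equation}\label{sob}
\ell^{2j}\|D_jv\|^2+\ell\|v\|_\infty^2\le CK\|v\|_a^2\qquad(0\le j\le m).
\end{equation}
Let $E_\theta$ be the diagonal matrix with entries $e^{\theta(j-Kx)}$. Suppose that $\ell<K$ and $\theta=\pm s/\ell$ with $0<s\le1$. The first summand of $H_a$ is banded with entries $O(1/K)$. Conjugation by $E_\theta$ therefore changes its quadratic form by at most $Cs\|v\|^2/K\le Cs\|v\|_a^2$.

For the second summand, let $\mathsf S$ be the forward shift. Then
\[
v^TE_\theta D_m^TD_mE_\theta^{-1}v=\{(e^\theta\mathsf S-1)^mv\}^T\{(e^{-\theta}\mathsf S-1)^mv\}.
\]
Expand $e^{\pm\theta}\mathsf S-1=e^{\pm\theta}(\mathsf S-1)+(e^{\pm\theta}-1)$. By \eqref{sob} and \eqref{ell},
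\[
\sqrt{\lambda'}\,\|(e^{\pm\theta}\mathsf S-1)^mv-D_mv\|\le Cs\sqrt{\lambda'}\sum_{j=0}^m\ell^{j-m}\|D_jv\|\le Cs\|v\|_a .
\]
For a small constant $s$ it follows that $v^TE_\theta H_aE_\theta^{-1}v\ge\|v\|_a^2/2$. The same inequality holds for $\theta=0$ and any $\ell$.

Take $v=E_\theta H_a^{-1}B(x)$. Then
\[
\|v\|_a^2\le2v^TE_\theta B(x)\le C\|v\|_\infty\le Ch^{-1/2}\|v\|_a,
\]
so $\|v\|_a^2\le C/h$ and $\|v\|_\infty\le C/h$. Using both signs of $\theta$ gives \eqref{decay}. If $\ell=K$, then $h=1$ and $\theta=0$ suffices.

By \eqref{sob} with $j=1$, $\int(\partial_xk_a(x,z))^2dx\le Ch^{-3}$. So the left side of \eqref{holder} is at most $Ch^{-1}(|x-x'|/h)^{1/2}$. The geometric mean of this bound and the one from \eqref{decay} gives \eqref{holder}.

Finally, $\int k_aa\,dz=1$ because $\sum_jB_j=1$ and $D_m$ annihilates constant vectors. By \eqref{decay}, the set $|z-x|\le Ch$ contributes at least $1/2$ to this integral. The Cauchy--Schwarz inequality gives $\int k_a^2\ge c/h$, and \eqref{decay} gives the upper bound.
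\end{proof}

For a function $g$ on $[0,1]$ put $\mu_g(z)=\tau-F(g(z)|z)$.

\begin{lemma}\label{population}
We have $c\nu\le\sigma(x)\le C\nu$. If $\omega(\beta)\le c_0$ and $c_0$ is small enough, then \eqref{pop} has a unique minimizer, and
\begin{gather}
\lambda D_m^TD_m\bar b=n\int B\mu_{\bar\eta}\,dQ,\label{foc}\\
\|\bar\eta-S\eta\|_\infty\le C\beta\omega(\beta),\qquad\|\bar\eta-\eta\|_\infty\le2\beta\le1,\qquad|\bar\sigma(x)/\sigma(x)-1|\le C\omega(\beta)\le1/2.\notag
\end{gather}
\end{lemma}

\begin{proof}
Let $f_0(z)=f(\eta(z)|z)$, and let $k_0$ be the kernel $k_a$ for $a=qf_0/\tau$. Then $H=\tau H_a$ and $\sigma^2(x)=(1-\tau)(n\tau)^{-1}\int k_0(x,\cdot)^2dQ$. Lemma \ref{kernel} gives the first claim.

On the compact convex set of splines $g$ with $\|g-S\eta\|_\infty\le\beta$, consider the continuous map
\[
g\mapsto S\eta+\tau^{-1}\int k_0(\cdot,z)\{f_0(g-\eta)+\mu_g\}(z)\,dQ(z).
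\]
The expression in braces is bounded by $2\tau\beta\omega(2\beta)$. So the image lies within $C\beta\omega(\beta)\le\beta$ of $S\eta$, and Brouwer's theorem gives a fixed point $\bar\eta$. The fixed point equation is \eqref{foc}, which is the first-order condition for \eqref{pop}. That criterion is convex, and strictly convex near $\bar b$, so $\bar b$ is its only minimizer.

Let $\bar f(z)=f(\bar\eta(z)|z)$, and let $k$ be the kernel for $a=q\bar f/\tau$. The resolvent identity reads
\[
k(x,\cdot)-k_0(x,\cdot)=\tau^{-1}\int k(x,z)(f_0-\bar f)(z)k_0(z,\cdot)\,dQ(z).
\]
By Lemma \ref{kernel}, this function has $L_2$ norm at most $C\omega(\beta)h^{-1/2}$. Also $\mu_{\bar\eta}=O(\tau\beta)$ and $E[\psi(Y-\bar\eta(X))^2|X]=\tau(1-\tau)+O(\tau\beta)$. Substituting these bounds into
\[
\bar\sigma^2(x)=(n\tau^2)^{-1}\mathrm{Var}\{k(x,X)\psi(Y-\bar\eta(X))\}
\]
proves the last claim.
\end{proof}

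Until the proof of Theorem \ref{main} we assume $\omega(\beta)\le c_0$, and we keep the notation $\bar f$ and $k$. For $|t|\le1$, Assumption 2 gives
\begin{equation}\label{mass}
c\tau\le F(\bar\eta(z)+t|z)\le C\tau,\qquad1-F(\bar\eta(z)+t|z)\ge\max\{\tau/A,\,1-(1+2A)\tau\}\ge c.
\end{equation}
Put $\varrho(z,t)=\bar f(z)t-F(\bar\eta(z)+t|z)+F(\bar\eta(z)|z)$. For $|t|\le1$,
\begin{equation}\label{rho}
|\partial_t\varrho(z,t)|\le\tau\omega(|t|),\qquad|\varrho(z,t)|\le\tau|t|\omega(|t|).
\end{equation}
Define $\varepsilon$ by $\omega(\varepsilon)=c_*$, where $c_*\le1/12$ is a small constant chosen in Lemmas \ref{sup} and \ref{moment}. Then $\varepsilon\le1/12$. No constant other than $C_0$ depends on $c_*$.

For $I\subset\{1,\dots,n\}$ with $1\le|I|\le2$, let $\mathcal L^I$ be the criterion \eqref{crit} without the observations in $I$. Let $\hat b^I$ be its minimizer of least Euclidean norm, and let $\hat\eta^I=B^T\hat b^I$. For $I=\emptyset$ we use the full criterion and the given estimator. The residuals of $\hat\eta^I$ are $e_i^I=Y_i-\hat\eta^I(X_i)$, $i\notin I$.

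Let $\Omega^I$ be the event on which $\|\hat\eta^I-\bar\eta\|_\infty\le\varepsilon$ and every $J\in\mathcal J_{\kappa_0}$ contains at least $c_1N/\tau$ points $X_i$ with $e_i^I>0$ and at least $c_1N$ points $X_i$ with $e_i^I<0$.

\begin{lemma}\label{sup}
If $c_1$ and $c_*$ are small enough and $C_0$ is large enough, then $P(\Omega^I)\ge1-n^{-10}$ for $|I|\le2$.
\end{lemma}

\begin{proof}
For $J\in\mathcal J_\kappa$ and $t\in\kappa\mathbb Z\cap[-1,1]$ consider the two sets
\[
\{X\in J,\ Y\le\bar\eta(X)+t\},\qquad\{X\in J,\ Y>\bar\eta(X)+t\}.
\]
Let $\mathcal E_\kappa$ be the event that, for each of these sets, the number of observations $i\notin I$ in it is within a factor $1\pm\kappa$ of $n$ times its probability. By \eqref{mass} each expected count is at least $c\kappa N$. Chernoff's inequality gives $P(\mathcal E_\kappa^c)\le C\kappa^{-2}ne^{-c\kappa^3N}$. We work on $\mathcal E_\kappa\cap\mathcal E_{\kappa_0}$, where $\kappa$ will be chosen in terms of $\varepsilon$. For large $C_0$ this event has probability at least $1-n^{-10}$. The requirement on the residual signs follows from $\mathcal E_{\kappa_0}$ with $t=\pm1$ once the uniform bound is proved.

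For $s\in[0,1]$ let $g=B^Tb$ be any minimizer of
\[
s\sum_{i\notin I}\rho(Y_i-g(X_i))+(1-s)n\int\Big\{\frac{\bar f}2(g-\bar\eta)^2-\mu_{\bar\eta}g\Big\}dQ+\frac\lambda2\|D_mb\|^2 ,
\]
and put $u=g-\bar\eta$. The first-order condition involves subgradients $a_i\in[\tau-1,\tau]$, with $a_i=\psi(Y_i-g(X_i))$ when $Y_i\ne g(X_i)$. Subtracting \eqref{foc} from it and solving for $b-\bar b$ gives
\begin{equation}\label{identity}
u(x)=s\int k(x,z)\,\mathfrak m(dz)+\frac s\tau\int k(x,z)\varrho(z,u(z))\,dQ(z),
\end{equation}
where $\mathfrak m$ is the signed measure $\tau^{-1}(n^{-1}\sum_{i\notin I}a_i\delta_{X_i}-\mu_g\,dQ)$.

We claim that $\|u\|_\infty\le\varepsilon$ implies $\|u\|_\infty<\varepsilon$. Indeed, in that case $|a_i|\le\tau+\one\{Y_i\le\bar\eta(X_i)+1\}$, so $|\mathfrak m|(J)\le C|J|$ for $J\in\mathcal J_\kappa$. By \eqref{identity} and \eqref{holder}, $u$ oscillates by at most $C\kappa^{1/4}$ on each $J$. Choose $t_\pm\in\kappa\mathbb Z\cap[-1,1]$ with $t_-<u<t_+$ on $J$ and $t_+-t_-\le C\kappa^{1/4}$. For $X_i\in J$,
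\[
\tau-\one\{Y_i\le\bar\eta(X_i)+t_+\}\le a_i\le\tau-\one\{Y_i\le\bar\eta(X_i)+t_-\}.
\]
Together with $\mathcal E_\kappa$, \eqref{mass} and $f\le A\tau$, this gives $|\mathfrak m(J)|\le C\kappa^{1/4}|J|$. Now replace $k(x,\cdot)$ by one of its values on each $J$, and bound the error by \eqref{holder} and the symmetry of $k$. With \eqref{decay} and \eqref{rho} we obtain
\[
\|u\|_\infty\le C\kappa^{1/4}+Cc_*\varepsilon .
\]
This is less than $\varepsilon$ if first $c_*$ and then $\kappa$ is small. So no minimizer, for any $s$, has $\|u\|_\infty=\varepsilon$.

For $s<1$ the criterion is strongly convex. Its minimizer is continuous in $s$ and has $u=0$ at $s=0$. Hence $\|u\|_\infty<\varepsilon$ for all $s<1$. A limit point as $s\uparrow1$ minimizes $\mathcal L^I$ and has $\|u\|_\infty\le\varepsilon$, hence $\|u\|_\infty<\varepsilon$. The minimizers of $\mathcal L^I$ form a convex set, so all of them satisfy this inequality.
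\end{proof}

Let $u^I$ be $\hat\eta^I-\bar\eta$ truncated pointwise to $[-\varepsilon,\varepsilon]$, and let $g^I=\bar\eta+u^I$. From now on we omit the superscript $\emptyset$, and we write $i$ and $ij$ for $\{i\}$ and $\{i,j\}$. Let $X_I=(X_i)_{i\in I}$. Let $\mathcal G^I$ be the $\sigma$-field generated by $X_1,\dots,X_n$, $\hat b^I$ and the signs of $e_i^I$, $i\notin I$. Then $\Omega^I\in\mathcal G^I$, and $\Omega^I$ is independent of the observations in $I$.

\begin{lemma}\label{stab}
Let $1\le|I|\le2$. There are variables $\Lambda^I(z)\in[1,N]$, $z\in[0,1]$, which do not depend on $(Y_i)_{i\in I}$, such that
\begin{gather}
|g^{I'}(z)-g^I(z)|\le\Lambda^I(z)/N\quad\text{for all $z$ and all }I'\subset I,\label{move}\\
P(\Lambda^I(z)>t\mid\mathcal G^I)\le Ce^{-ct}\quad\text{on }\Omega^I,\text{ for }t\ge0.\label{tail}
\end{gather}
In \eqref{tail} the point $z$ may be $\mathcal G^I$-measurable.
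\end{lemma}

\begin{proof}
Assign to each knot interval a window containing it, and let $\mathcal U(z)$ be the window so assigned to $z$. For $J\in\mathcal J_{\kappa_0}$ and each of the signs $\pm$, take the ninth smallest modulus among the residuals $e_i^I$ of that sign with $X_i\in J$, or $\infty$ if there are fewer than nine. Let $r(z)$ be the largest of these numbers over $J\subset\mathcal U(z)$. Define
\[
\Gamma(z)=\min\{N,\max\{1,4Nr(z)\}\},\qquad\Lambda^I(z)=\max\{\Gamma(z),\max_{i\in I}\Gamma(X_i)\}.
\]

\emph{Proof of \eqref{move}.} For a spline $v=B^Tb$ put
\[
\mathcal D(v)=\sum_{i\notin I}\big(\mathrm{sgn}(e_i^I)v(X_i)-|e_i^I|\big)_++\frac\lambda2\|D_mb\|^2 .
\]
With the subgradients $a_i$ from the first-order condition at $\hat b^I$,
\[
\mathcal L^I(\hat b^I+b)-\mathcal L^I(\hat b^I)=\sum_{i\notin I}\{\rho(e_i^I-v(X_i))-\rho(e_i^I)+a_iv(X_i)\}+\frac\lambda2\|D_mb\|^2\ge\mathcal D(v).
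\]
Take $v=\hat\eta^{I'}-\hat\eta^I$. Since $\hat b^{I'}$ minimizes $\mathcal L^{I'}$ and $\rho$ is 1-Lipschitz, the left side is at most $\sum_{i\in I}|v(X_i)|$. Let $z^*$ maximize $|v|$ among $z$ and the $X_i$, $i\in I$, and let $\mathcal U=\mathcal U(z^*)$. Then
\begin{equation}\label{energy}
\mathcal D(v)\le2\sup_{\mathcal U}|v| .
\end{equation}

If $\Gamma(z^*)=N$, then \eqref{move} holds because $2\varepsilon\le1$. Otherwise put $t=\Gamma(z^*)/N$ and suppose that $\sup_{\mathcal U}|v|\ge t$. As $\mathcal D$ is convex and $\mathcal D(0)=0$, we may scale $v$ down so that $\sup_{\mathcal U}|v|=t$ while keeping \eqref{energy}. Then $\lambda\|D_mb\|^2\le4t\le4Nt^2$. Lemma \ref{interp}(b) gives $J\subset\mathcal U$ on which $v$ has one sign and $|v|\ge t/2$. This interval carries nine residuals of the same sign with modulus at most $t/4$. So $\mathcal D(v)\ge9t/4$, contrary to \eqref{energy}. Hence the original $v$ satisfies $|v(z)|\le|v(z^*)|<t$. Truncation does not increase differences, and \eqref{move} follows.

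\emph{Proof of \eqref{tail}.} Condition on the covariates. For responses $y=(y_i)_{i\notin I}$, let $\Xi(y)$ be the pair formed by $\hat b^I$ and the residual signs. Suppose that the responses with nonzero residuals are moved, each staying strictly on its side of the fit. Near $\hat b^I$, the criterion then changes only by a constant. So $\hat b^I$ is still a local minimizer, and it has least norm among the nearby minimizers. By convexity both properties hold globally. Thus each level set of $\Xi$ is a product of sets $\mathcal A_i(\Xi)$. The factor is a point for a zero residual, and otherwise an open half-line starting at the fitted value.

Fix a set $\mathcal P$ of indices outside $I$. Let $\pi$ be the law of $Y_{\mathcal P}$, which is a product measure, and let $Y'$ be an independent copy of $Y_{\mathcal P}$. Put $\mathcal A(\Xi)=\prod_{i\in\mathcal P}\mathcal A_i(\Xi)$. Consider the event that the nonzero residuals are exactly those in $\mathcal P$ and that $Y'\in\mathcal A(\Xi)$. Exchanging $Y_{\mathcal P}$ and $Y'$ preserves this event and the value of $\Xi$ on it. Therefore
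\[
E\big[\phi_1(\Xi)\phi_2(Y_{\mathcal P})\,\pi(\mathcal A(\Xi))\big]=E\Big[\phi_1(\Xi)\int_{\mathcal A(\Xi)}\phi_2\,d\pi\Big]
\]
for measurable $\phi_1,\phi_2\ge0$, where $\phi_1$ vanishes unless the nonzero residuals are those in $\mathcal P$. On $\Omega^I$ we have $\pi(\mathcal A(\Xi))>0$ by \eqref{mass}. So, on $\Omega^I$ and given $\mathcal G^I$, the responses with nonzero residuals are independent, and each has its original law conditioned on its half-line.

Let $0<t\le1$. By Assumption 2 and \eqref{mass}, a positive residual is at most $t$ with conditional probability at least $c\tau t$. A negative residual has modulus at most $t$ with conditional probability at least $ct$. For each $J$ and each sign, the number $Z$ of such residuals is thus a sum of independent Bernoulli variables with mean at least $cNt$. Hence
\[
P(Z\le8\mid\mathcal G^I)\le2^8E[2^{-Z}\mid\mathcal G^I]\le2^8e^{-cNt/2}.
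\]
Only boundedly many intervals enter $\Lambda^I(z)$, and $\Lambda^I(z)\le N$. A union bound gives \eqref{tail}.
\end{proof}

We next decompose the estimator. Fix $x$ and put
\begin{gather*}
T^I=\frac{u^I(x)}{\bar\sigma(x)},\qquad w(z)=\frac{k(x,z)}{n\tau\bar\sigma(x)},\qquad\alpha_j=\tau|w(X_j)|+\tau\int|w|\,dQ,\\
\xi_j(\tilde g)=w(X_j)\psi(Y_j-\tilde g(X_j))-\int w\mu_{\tilde g}\,dQ,\qquad\xi_j=\xi_j(\bar\eta),\qquad v_j=\xi_j(g^j)-\xi_j .
\end{gather*}
Let $E_j$ denote integration over $Y_j$ alone, given all other variables. Suppose that $\tilde g$ does not depend on observation $j$ and $\|\tilde g-\bar\eta\|_\infty\le\varepsilon$. Then $\xi_j(\tilde g)$ has mean zero given the other observations. Lemmas \ref{kernel} and \ref{population} and \eqref{mass} give
\begin{equation}\label{size}
|\xi_j(\tilde g)|\le C\nu,\qquad E_j|\xi_j(\tilde g)|\le C\alpha_j,\qquad\sum_jE\alpha_j=2n\tau\int|w|\,dQ\le\frac C\nu,\qquad E\xi_j^2=\frac1n .
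\end{equation}
By \eqref{move},
\begin{equation}\label{Tmove}
|T^{I'}-T^I|\le C_1\nu\Lambda^I(x)\qquad(I'\subset I).
\end{equation}
Define $R$ by
\begin{equation}\label{decomp}
T=W+V+M+R,\qquad W=\sum_j\xi_j,\quad V=\sum_jv_j,\quad M=n\int w(z)\varrho(z,u(z))\,dQ(z).
\end{equation}
On $\Omega$, the identity \eqref{identity} with $s=1$ and $I=\emptyset$ shows that
\[
R=\sum_j\Big[w(X_j)\{a_j-\psi(Y_j-g^j(X_j))\}-\int w(\mu_g-\mu_{g^j})\,dQ\Big].
\]
For $j\in I$ put
\[
\zeta_j^I=|w(X_j)|\,\one\{|Y_j-g^I(X_j)|\le\nu^2\Lambda^I(X_j)\}+\tau\nu^2\int|w|\Lambda^I\,dQ .
\]
If the indicator vanishes, then by \eqref{move} $Y_j$ lies strictly on the same side of $g$, $g^j$ and $g^I$. Off $\Omega$, each of $T,W,V,M$ is $O(n)$. Hence, for any sets $I_j\ni j$ with $|I_j|\le2$, and for $i\ne j$,
\begin{equation}\label{Rbound}
|R|\le C\sum_j\zeta_j^{I_j}+Cn\one_{\Omega^c},\qquad|\xi_j(g^j)-\xi_j(g^{ij})|\le C\zeta_j^{ij}.
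\end{equation}
Since $\nu^2\Lambda^I\le1$, Assumption 2 gives
\begin{equation}\label{zeta}
E_j\zeta_j^I\le C\nu^2\alpha_j\Lambda_j^I,\qquad\text{where }\Lambda_j^I=\frac\tau{\alpha_j}\Big\{|w(X_j)|\Lambda^I(X_j)+\int|w|\Lambda^I\,dQ\Big\}.
\end{equation}
Here $\Lambda_j^I$ is an average of values $\Lambda^I(z)$ with weights depending only on $X_j$. Let $\Lambda$ be $\Lambda_j^I$, or $\Lambda^I(z)$ for a fixed $z$. Jensen's inequality, \eqref{tail}, Lemma \ref{sup} and $\Lambda\le n$ give
\begin{equation}\label{Lmom}
E[\Lambda^4\mid\mathcal G^I]\le C\ \text{ on }\Omega^I,\qquad E[\Lambda^4\mid X_I]\le C .
\end{equation}

\begin{lemma}\label{moment}
If $c_*$ is small enough, then $\sup_zE[u^I(z)^2]\le C\nu^2$ for $|I|\le2$, and
\[
E|R|+E|WR|\le C\nu,\qquad E|M|\le C\omega(\nu),\qquad\sum_jE[|v_j|\Lambda^j(x)]\le C .
\]
\end{lemma}

\begin{proof}
The variable $W-\xi_j$ is independent of observation $j$ and has second moment at most one. By \eqref{zeta} and \eqref{Lmom},
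\[
E[(1+|W|)\zeta_j^j]\le C\nu^2E[(1+|W-\xi_j|)\alpha_j\Lambda_j^j]\le C\nu^2E\alpha_j .
\]
With \eqref{Rbound} and \eqref{size}, this proves the bound involving $R$.

Let $m_2=\sup_zE[u(z)^2]$, which is finite. Multiply \eqref{decomp} by $T$ and take expectations. Since $T^j$ does not depend on observation $j$,
\[
|E[T(W+V)]|=\Big|\sum_jE[(T-T^j)\xi_j(g^j)]\Big|\le C\nu\sum_jE[\Lambda^j(x)\alpha_j]\le C .
\]
As $|T|\le C/\nu$, we have $E|TR|\le C$. By \eqref{rho}, $|M|\le c_*n\tau\int|wu|\,dQ$, so $E|TM|\le Cc_*Nm_2$. These bounds are uniform in $x$, and therefore $Nm_2\le C+Cc_*Nm_2$. For small $c_*$ we get $m_2\le C\nu^2$. The bound for $u^I$ follows from \eqref{move} and \eqref{Lmom}.

Concavity gives $\omega(t)\le(1+t/\nu)\omega(\nu)$. With \eqref{rho} and \eqref{size}, this yields $E|M|\le C\omega(\nu)$. Finally,
\[
E_j|v_j|\le C\tau\Big\{|w(X_j)u^j(X_j)|+\int|wu^j|\,dQ\Big\}.
\]
Given $X_j$, the right side has $L_2$ norm at most $C\nu\alpha_j$, because $u^j$ is independent of $X_j$. The Cauchy--Schwarz inequality, \eqref{Lmom} and \eqref{size} give the last claim.
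\end{proof}

Fix $t_0\in\mathbb R$ and $\delta\ge\nu$. Let $\chi$ equal $1$ on $(-\infty,t_0]$, equal $0$ on $[t_0+\delta,\infty)$, and be linear in between. Let $\varphi$ be the bounded solution of Stein's equation
\[
\varphi'(t)-t\varphi(t)=\chi(t)-\int\chi\,d\Phi .
\]
Since the right side is bounded by one, $|\varphi|\le\sqrt{\pi/2}$ and $|\varphi'|\le2$ (Chen et al., 2011, Lemma 2.4). Differentiating the equation gives, almost everywhere,
\begin{equation}\label{second}
|\varphi''(t)|\le C(1+|t|)+\delta^{-1}\one\{t_0\le t\le t_0+\delta\}.
\end{equation}
For $1\le|I|\le2$, let $\mathcal O^I$ be the oscillation of $\varphi'$ on the interval with centre $T^I$ and radius $C_1\nu\Lambda^I(x)$. It does not depend on $(Y_i)_{i\in I}$. By \eqref{Tmove}, it bounds $|\varphi'(T^{I'})-\varphi'(T^{I''})|$ for all $I',I''\subset I$. Put
\[
\Theta=\nu\{1+\dist(T)/\delta\}.
\]

\begin{lemma}\label{osc}
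If $\Lambda$ is $\Lambda^I(x)$, or $\Lambda_j^I$ with $j\in I$, then $E[\Lambda\mathcal O^I\mid X_I]\le C\Theta$. Consequently
\begin{equation}\label{sums}
\nu\sum_iE[|\xi_i|\Lambda^i(x)\mathcal O^i]\le C\Theta,\qquad\sum_{i\ne j}E[|\xi_i|\zeta_j^{ij}\mathcal O^{ij}]\le C\Theta .
\end{equation}
\end{lemma}

\begin{proof}
Write $s=C_1\nu\Lambda^I(x)$, so that $\delta+s\le C\delta\Lambda^I(x)$. By \eqref{second},
\[
\mathcal O^I\le Cs(1+|T^I|+s)+2s\delta^{-1}\one\{|T^I-t_0|\le C\delta\Lambda^I(x)\}.
\]
The variable $T^I$ is $\mathcal G^I$-measurable. H\"older's inequality, \eqref{tail} and \eqref{Lmom} therefore give, on $\Omega^I$,
\begin{equation}\label{condosc}
E[\Lambda\mathcal O^I\mid\mathcal G^I]\le C\nu\{1+|T^I|+\delta^{-1}e^{-c|T^I-t_0|/\delta}\}.
\end{equation}
By \eqref{Tmove} and \eqref{tail}, $P(|T-T^I|\le C\nu\mid\mathcal G^I)\ge1/2$ on $\Omega^I$. Hence, for every $t$,
\[
P(\Omega^I,\ |T^I-t|\le\delta)\le2P(|T-t|\le C\delta)\le C\{\dist(T)+\delta\}.
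\]
Summing over $t\in t_0+\delta\mathbb Z$ with exponential weights gives $E[\one_{\Omega^I}e^{-c|T^I-t_0|/\delta}]\le C\{\dist(T)+\delta\}$. Also $E|T^I|\le C$ by Lemma \ref{moment}.

The pair $(T^I,\one_{\Omega^I})$ is independent of $X_I$. So integrating \eqref{condosc} over $\Omega^I$, given $X_I$, yields at most $C\Theta$. The complement of $\Omega^I$ contributes at most $4Nn^{-10}\le C\nu$. This proves the first claim.

For \eqref{sums}, first integrate out $Y_i$, and in the second sum also $Y_j$, using \eqref{size} and \eqref{zeta}. The two expressions are then at most $C\Theta\nu\sum_iE\alpha_i$ and $C\Theta\nu^2(\sum_iE\alpha_i)^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
Existence and uniqueness of $\bar b$ were shown in Lemma \ref{population}. We prove that
\begin{equation}\label{stein}
E[T\varphi(T)]=E\varphi'(T)+O(\omega(\nu)+\Theta).
\end{equation}
Each $v_j$ has mean zero given the other observations. By \eqref{Tmove} and Lemma \ref{moment},
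\[
|E[V\varphi(T)]|=\Big|\sum_jE[v_j\{\varphi(T)-\varphi(T^j)\}]\Big|\le C\nu,\qquad|E[(M+R)\varphi(T)]|\le C\omega(\nu).
\]
Next, $\xi_i$ is centred and independent of $T^i$. The mean value theorem and the first bound in \eqref{sums} give
\begin{align*}
E[W\varphi(T)]&=\sum_iE[\xi_i\{\varphi(T)-\varphi(T^i)\}]\\
&=\sum_iE[\xi_i(T-T^i)\varphi'(T^i)]+O(\Theta)=\sum_iE[\xi_iT\varphi'(T^i)]+O(\Theta).
\end{align*}
We substitute \eqref{decomp} into the last sum and treat its four parts in turn.

\emph{The part $W$.} Since $(W-\xi_i)\varphi'(T^i)$ is independent of $\xi_i$, Lemma \ref{osc} gives
\[
\sum_iE[\xi_iW\varphi'(T^i)]=\frac1n\sum_iE\varphi'(T^i)=E\varphi'(T)+O(\Theta).
\]

\emph{The part $V$.} The diagonal terms contribute at most $C\nu\sum_iE|v_i|\le C\nu$. For $j\ne i$ put $d_{ij}=\xi_j(g^j)-\xi_j(g^{ij})$. The variable $v_j-d_{ij}$ does not depend on observation $i$. Moreover, $d_{ij}$ has mean zero given the observations other than $j$, and these determine $\xi_i\varphi'(T^{ij})$. Therefore
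\[
E[\xi_iv_j\varphi'(T^i)]=E[\xi_id_{ij}\varphi'(T^i)]=E[\xi_id_{ij}\{\varphi'(T^i)-\varphi'(T^{ij})\}].
\]
By \eqref{Rbound} and \eqref{sums}, the sum over $i\ne j$ is $O(\Theta)$.

\emph{The part $M$.} Define $M^i$ as $M$ with $u^i$ in place of $u$. Then $E[\xi_iM^i\varphi'(T^i)]=0$. By \eqref{rho}, \eqref{move} and the concavity of $\omega$,
\[
|M-M^i|\le\omega(\nu)\nu^2n\tau\int|w|\Lambda^i\,(1+|u^i|/\nu+\nu\Lambda^i)\,dQ .
\]
The right side does not depend on $Y_i$, and its expectation given $X_i$ is at most $C\nu\omega(\nu)$. This part is thus at most $C\nu\omega(\nu)\sum_iE\alpha_i\le C\omega(\nu)$ in modulus.

\emph{The part $R$.} Write
\[
\sum_iE[\xi_iR\varphi'(T^i)]=E[WR\varphi'(T)]+\sum_iE[\xi_iR\{\varphi'(T^i)-\varphi'(T)\}].
\]
The first term is $O(\nu)$ by Lemma \ref{moment}. In the $i$th summand use \eqref{Rbound} with $I_j=\{i,j\}$. The sum is then at most
\[
C\sum_{i\ne j}E[|\xi_i|\zeta_j^{ij}\mathcal O^{ij}]+C\nu\sum_iE\zeta_i^i+Cn^{-8}\le C\Theta
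\]
in modulus. This proves \eqref{stein}.

By Stein's equation, \eqref{stein} bounds $|E\chi(T)-\int\chi\,d\Phi|$ uniformly in $t_0$. The indicator of $(-\infty,t]$ lies between the functions $\chi$ with $t_0=t-\delta$ and $t_0=t$. Hence, for some constant $C_2\ge1$,
\[
\dist(T)\le C_2\{\omega(\nu)+\nu\,\dist(T)/\delta\}+\delta .
\]
Taking $\delta=2C_2\nu$ gives $\dist(T)\le6C_2\omega(\nu)$. Finally, $T=(\hat\eta(x)-\bar\eta(x))/\bar\sigma(x)$ on $\Omega$, and $P(\Omega^c)\le n^{-10}\le\nu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The order of $\sigma(x)$ is given in Lemma \ref{population}. Suppose that $\omega(\beta)>c_0$. Then $\omega(\nu)>c_0$ if $\beta\le\nu$, and $\beta\omega(\beta)/\nu>c_0$ if $\beta>\nu$. In both cases the bound is trivial.

Suppose now that $\omega(\beta)\le c_0$. For any random variable $Z$, $a\in[1/2,2]$ and $b\in\mathbb R$, we have $\dist(aZ+b)\le\dist(Z)+C(|a-1|+|b|)$. Apply this to the variable in Proposition \ref{prop}, with $a=\bar\sigma(x)/\sigma(x)$ and $b=(\bar\eta(x)-S\eta(x))/\sigma(x)$. By Lemma \ref{population}, the distance in the theorem is at most
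\[
C\{\omega(\nu)+\omega(\beta)+\beta\omega(\beta)/\nu\}.
\]
The middle term is bounded by the first if $\beta\le\nu$, and by the third otherwise.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Let $k$ be the kernel of Lemma \ref{kernel} for $a\equiv1/6$, and let $s(z)=\mathrm{sgn}\,k(x,z)$. Let $X$ be uniform. For $|y|\le3$ set
\[
f(y|z)=\tau\min\Big\{\frac14,\ \max\Big\{\frac1{12},\ \frac16-Ls(z)y\Big\}\Big\}.
\]
Each of $[-3,0]$ and $[0,3]$ receives mass at most $3\tau/4$. Place the remaining mass outside $[-3,3]$ so that $F(0|z)=\tau$. The Assumptions hold with $A=12$ and $\omega(t)=Lt$. We have $\eta=\bar\eta=0$, $\beta=0$ and $\bar\sigma=\sigma$, and $k$ is the kernel used above. Recall that the constants $c$ and $C$ do not depend on $L$.

We first show that
\begin{equation}\label{null}
|E\Phi(T-M)-1/2|\le C_3\nu .
\end{equation}
For $i\ne j$, the variable $v_j-d_{ij}$ does not depend on observation $i$, and $v_i-d_{ji}$ does not depend on observation $j$. By conditional centring, $E[v_iv_j]=E[v_id_{ij}]=E[d_{ji}d_{ij}]$. So \eqref{Rbound}--\eqref{Lmom} and Lemma \ref{moment} give
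\[
EV^2\le C\nu\sum_jE|v_j|+C\nu^4\Big(\sum_jE\alpha_j\Big)^2\le C\nu .
\]
Also
\[
|E[V\Phi'(W)]|=\Big|\sum_jE[v_j\{\Phi'(W)-\Phi'(W-\xi_j)\}]\Big|\le C\nu .
\]
The classical Berry--Esseen theorem gives $|E\Phi(W)-1/2|\le\dist(W)\le C\sum_jE|\xi_j|^3\le C\nu$. Since $|\Phi(W+V+R)-\Phi(W)-V\Phi'(W)|\le V^2+|R|$, we obtain \eqref{null}.

We next bound $M$ from below. As $\varepsilon=c_*/L\le1/(12L)$, we have $\varrho(z,t)=\tau Ls(z)t^2/2$ for $|t|\le\varepsilon$. Therefore
\[
M=\frac L{2\sigma(x)}\int_0^1|k(x,z)|u(z)^2dz\ge0,\qquad\text{and}\qquad\int_0^1|k(x,z)|\,dz\ge6 .
\]
The proof of Proposition \ref{prop} gives $\dist(u(z)/\sigma(z))\le CL\nu$ for every $z$. If $C_0$ is large in terms of $L$, then $L\nu\le1$, $P(|T|>2)\le1/16$, and $P(|u(z)|\ge\sigma(z))\ge1/4$ for all $z$.

Let $\Pi$ be the mass of $\{z:|u(z)|\ge\sigma(z)\}$ under the probability measure proportional to $|k(x,z)|\,dz$. Then $E\Pi\ge1/4$, so $P(\Pi\ge1/8)\ge1/8$. Hence, with probability at least $1/16$, both $M\ge cL\nu$ and $|T|\le2$. Since $M\ge0$ always,
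\[
E[\Phi(T)-\Phi(T-M)]\ge c_3L\nu .
\]
Choose $L=\max\{1,(C_3+2)/c_3\}$, and then $C_0$. By \eqref{null}, $\dist(T)\ge E\Phi(T)-1/2\ge2\nu$. Removing the truncation changes the distance by at most $n^{-10}\le\nu$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BCCF} Belloni, A., Chernozhukov, V., Chetverikov, D. and Fern\'andez-Val, I. (2019). Conditional quantile processes based on series or many regressors. {\it J. Econometrics} {\bf 213}, 4--29.
\bibitem{Bo} Bolthausen, E. (1984). An estimate of the remainder in a combinatorial central limit theorem. {\it Z. Wahrsch. Verw. Gebiete} {\bf 66}, 379--386.
\bibitem{CFS} Cattaneo, M.D., Feng, Y. and Shigida, B. (2024). Uniform estimation and inference for nonparametric partitioning-based M-estimators. arXiv:2409.05715, revised 2025.
\bibitem{CVC} Chao, S.-K., Volgushev, S. and Cheng, G. (2017). Quantile processes for semi and nonparametric regression. {\it Electron. J. Statist.} {\bf 11}, 3272--3331.
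\bibitem{CGS} Chen, L.H.Y., Goldstein, L. and Shao, Q.-M. (2011). {\it Normal Approximation by Stein's Method}. Springer.
\bibitem{CKO} Claeskens, G., Krivobokova, T. and Opsomer, J.D. (2009). Asymptotic properties of penalized spline estimators. {\it Biometrika} {\bf 96}, 529--544.
\bibitem{CT} Combes, J.M. and Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. {\it Comm. Math. Phys.} {\bf 34}, 251--270.
\bibitem{dB} de Boor, C. (2001). {\it A Practical Guide to Splines}. Springer.
\bibitem{EM} Eilers, P.H.C. and Marx, B.D. (1996). Flexible smoothing with $B$-splines and penalties. {\it Statist. Sci.} {\bf 11}, 89--121.
\bibitem{HW} Hall, P. and Welsh, A.H. (1989). Influence of design on the rate of convergence to normality in $L_1$ regression. {\it Math. Proc. Cambridge Philos. Soc.}
\bibitem{HPTZ} He, X., Pan, X., Tan, K.M. and Zhou, W.-X. (2023). Smoothed quantile regression with large-scale inference. {\it J. Econometrics} {\bf 232}, 367--388.
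\bibitem{HS} Huang, J.Z. and Su, Y. (2021). Asymptotic properties of penalized spline estimators in concave extended linear models: rates of convergence. {\it Ann. Statist.} {\bf 49}, 3383--3407.
\bibitem{KV} Kalogridis, I. and Van Aelst, S. (2020). Robust penalized spline estimation with difference penalties. arXiv:2012.13295.
\bibitem{KB} Koenker, R. and Bassett, G. (1978). Regression quantiles. {\it Econometrica} {\bf 46}, 33--50.
\bibitem{KBW} Kuchibhotla, A.K., Balakrishnan, S. and Wasserman, L. (2024). The HulC: confidence regions from convex hulls. {\it J. R. Statist. Soc.} B {\bf 86}, 586--622.
\bibitem{LM} Last, G. and Molchanov, I. (2022). Poisson hulls. arXiv:2212.02150.
\bibitem{LMS} Last, G., Molchanov, I. and Schulte, M. (2022). Normal approximation of Kabanov--Skorohod integrals on Poisson spaces. arXiv:2211.02009.
\bibitem{Lo} Louart, C. (2026). A central limit theorem for regularized M-estimators. arXiv:2608.15034.
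\bibitem{LZ} Luo, T. and Zhou, Z. (2026). Simultaneous inference for nonlinear time series, a sieve M-regression approach. arXiv:2605.02253.
\bibitem{Po} Portnoy, S. (2012). Nearly root-$n$ approximation for regression quantile processes. {\it Ann. Statist.} {\bf 40}, 1714--1736.
\bibitem{RR} Rinott, Y. and Rotar, V. (1996). A multivariate CLT for local dependence with $n^{-1/2}\log n$ rate and applications to multivariate graph related statistics. {\it J. Multivariate Anal.} {\bf 56}, 333--350.
\bibitem{WSR} Wang, X., Shen, J. and Ruppert, D. (2011). On the asymptotics of penalized spline smoothing. {\it Electron. J. Statist.} {\bf 5}, 1--17.
\bibitem{Xi} Xiao, L. (2019). Asymptotic theory of penalized splines. {\it Electron. J. Statist.} {\bf 13}, 747--794.
\bibitem{Y12} Yoshida, T. (2012). Asymptotics for penalized spline estimators in quantile regression. arXiv:1209.1156.
\bibitem{Y19} Yoshida, T. (2019). Nonparametric smoothing for extremal quantile regression with heavy tailed distributions. arXiv:1903.03242.
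\end{thebibliography}

\end{document}
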